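\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\calE}{\mathcal E}
\newcommand{\calK}{\mathcal K}
\newcommand{\calN}{\mathcal N}
\newcommand{\calT}{\mathcal T}
\newcommand{\calU}{\mathcal U}
\newcommand{\calW}{\mathcal W}
\newcommand{\calX}{\mathcal X}
\newcommand{\calY}{\mathcal Y}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Quasiconformal costs and the turnpike property\\ for generalized linear-convex problems}
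\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the convex costs for which exponential stabilizability and detectability imply a uniform exponential turnpike property. Here uniform means that the rate and the overshoot are the same for all targets, all linear terms and all systems with given structural bounds. We consider linear systems on Banach spaces with bounded control and observation operators, and superlinear costs that are bounded on bounded sets. The property holds if and only if the gradient of the cost is $\delta$-monotone, which in finite dimension means quasiconformal. The input and output spaces are then isomorphic to Hilbert spaces. Without $\delta$-monotonicity, we bound the time spent away from an optimal steady state by an integral of the eccentricity of the sections of the cost. This gives the optimal worst-case rates for $L^q$ costs and, under a Slater condition, for linear-quadratic problems with convex state and control constraints. The proofs rest on a weighted comparison inequality and on a family of planar test systems.
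\end{abstract}

\section{Introduction}

When the horizon of an optimal control problem is long, its solutions often remain near one steady state, apart from an initial and a final transient. This is the turnpike property. It was found in convex models of economic growth~\cite{DSS,McK}, and it is now a standard tool in the control of partial differential equations and in model predictive control. We refer to~\cite{survey} for a survey.

Most proofs follow one of two routes. The first uses the hyperbolicity of the optimality system. It gives exponential estimates, for costs that are quadratic or smooth and nondegenerate~\cite{PZ,TZ,TZZ,BP,GSS}. The second uses dissipativity. It applies to much more general costs, and bounds the measure of the set of times spent away from the steady state~\cite{TrZh,GG}. It also gives exponential estimates when suitable growth and controllability bounds match~\cite{DGSW,EGPZ}.

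For linear-quadratic (LQ) problems, the turnpike property is tied to structural properties of the system. Gr\"une and Guglielmi~\cite{GG} characterized it in finite dimension. Li and Guglielmi~\cite{LG} proved that, in Hilbert spaces, exponential stabilizability and detectability imply the exponential turnpike property for the generalized LQ problem, whose cost contains arbitrary linear terms. They later showed that the linear terms have no influence on whether this property holds~\cite[Theorem~3.10]{GL}. When exponential stabilizability is lost, slower rates appear~\cite{HZ,ZT}.

Much less is known about the structural properties that are required of the \emph{cost}. Exponential estimates for nonquadratic costs have been obtained, for instance, in~\cite{LW}, and recently in~\cite{SY} for finite dimensional systems that need not be stabilizable and in~\cite{Yang} for hyperbolic boundary control. The last two works assume that the cost is twice differentiable and strongly convex. For constrained LQ problems in discrete time, the measure turnpike property at a steady state on the boundary of the constraints is studied in~\cite{LG2}. As far as we know, no necessary and sufficient condition on the cost is available, nor a general rule that gives the rate when it is not exponential.

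This paper addresses both questions. We replace the quadratic part of the cost in~\cite{LG} by a convex function $f$ of the output and the input, which is superlinear and bounded on bounded sets. We allow arbitrary targets and linear terms, and we work in Banach spaces with bounded control and observation operators. Our main result (Theorem~\ref{main}) states that stabilizability and detectability imply the exponential turnpike property, with uniform rate and overshoot, \emph{if and only if} there is $\delta>0$ such that
\[
\ip{\nabla f(w)-\nabla f(w')}{w-w'}\ \ge\ \delta\,\|\nabla f(w)-\nabla f(w')\|\,\|w-w'\|\qquad\text{for all }w,w'.
\]
This condition comes from geometric function theory, where it describes the convex functions with quasiconformal gradient~\cite{KM,Kov}. It allows degenerate and singular Hessians. It can be met only if the input and output spaces are isomorphic to Hilbert spaces, so the Hilbert structure of these spaces in~\cite{LG} is necessary for a uniform result.

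The reason is that the speed of approach to the turnpike depends on the \emph{shape} of the sublevel sets of the cost. Subtract from $f$ its tangent plane at the optimal steady state. Let $R(h)$ and $r(h)$ be the outer and inner radii of the sublevel set of height $h$ of the resulting function. Theorem~\ref{time} shows that, up to constants, optimal pairs stay at distance greater than $R(h)$ from the steady state for a time at most
\[
1+\int_h^1\frac{R(s)}{r(s)}\,\frac{ds}{s}.
\]
For symmetric sublevel sets of large eccentricity, a time of order $R(h)/r(h)$ does occur (Theorem~\ref{lower}). Convex constraints are covered under a Slater condition, with $r(s)$ replaced by $s$. In particular, the time spent at distance greater than $\eps$ is $O(\eps^{-|q-2|/\min(q,2)})$ for $L^q$ costs with $1<q<\infty$, $q\ne2$, and $O(1/\eps)$ for constrained LQ problems. Both orders are attained by the heat equation.

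We use several ideas from earlier work. The closed range test, and the conversion of the linear terms into a terminal cost, are adapted from~\cite{LG}. The rotated cost is the value loss of~\cite{McK}. Exponential weights in time appear in~\cite{BP,GSS,Yang}, and comparisons with suboptimal trajectories in~\cite{DGSW,EGPZ,Gugat}. The relation between $\delta$-monotonicity and round sublevel sets is due to Kovalev and Maldonado~\cite{KM,Kov}. The new ingredients are a weight that is driven by the optimal trajectory itself, and a family of planar systems that detects every failure of $\delta$-monotonicity.

Section~\ref{setting} contains the setting and the statements, and Section~\ref{methods} the proofs. Section~\ref{appli} treats the heat equation and the elastic string. The appendices establish the facts on convex functions that we need.

\medskip
\noindent{\bf Notations.}
The state, input and output spaces $\calX$, $\calU$ and $\calY$ are real Banach spaces, with $\calU\neq\{0\}$ and $\calY\ne\{0\}$. Complex spaces are regarded as real ones. We set $\calW:=\calY\times\calU$. Products carry the sum of the norms, and $\ip{\cdot}{\cdot}$ is the duality pairing. We write $|J|$ for the Lebesgue measure of $J\subset\R$. The notation $\alpha\lesssim\beta$ means that $\alpha\le M\beta$ for a constant $M$ whose dependence is specified in each proof, and $\alpha\asymp\beta$ means $\alpha\lesssim\beta\lesssim\alpha$.

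\section{Problem setting and results}\label{setting}

\subsection{Mathematical setting}

{\bf The systems.} Let $A$ generate a strongly continuous semigroup on $\calX$, and let $B\in L(\calU,\calX)$ and $C\in L(\calX,\calY)$. A \emph{trajectory} is a pair $(x,u)$, where $u$ is Bochner integrable on bounded intervals and $x$ is a mild solution of $\dot x=Ax+Bu$. The controlled equilibria form the closed subspace
\[
\calE:=\{(x,u)\in D(A)\times\calU\ :\ Ax+Bu=0\}
\]
of $\calX\times\calU$.

\begin{defn}
For $N\ge1$, we write $(A,B,C)\in\Sigma(N)$ if there are $F\in L(\calX,\calU)$ and $L\in L(\calY,\calX)$ such that $B,C,F,L$ have norm at most $N$ and
\[
\|e^{t(A+BF)}\|\le Ne^{-t/N},\qquad \|e^{t(A+LC)}\|\le Ne^{-t/N},\qquad t\ge0.
\]
The spaces $\calU$ and $\calY$ are fixed, while $\calX$ may vary with the system.
\end{defn}

Thus a system is exponentially stabilizable and detectable exactly when it belongs to some $\Sigma(N)$.

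\medskip
\noindent{\bf The OCP.} Throughout the paper we assume that
\begin{equation}\label{F}\tag{F}
f:\calW\to\R\ \text{ is convex and bounded on bounded sets, and }\ \lim_{\|w\|\to\infty}\frac{f(w)}{\|w\|}=\infty .
\end{equation}
Given a target $d\in\calW$ and linear terms $z\in\calX^*$, $v\in\calU^*$, the running cost is
\[
\ell(x,u):=f\big((Cx,u)-d\big)+\ip zx+\ip vu .
\]
Given also a closed convex set $\calZ\subset\calX\times\calU$, we consider
\begin{equation}\label{OCP}
\min_{u\in L^1(0,T;\calU)}\int_0^T\ell(x,u)\,dt\quad\text{s.t.}\quad \dot x=Ax+Bu,\quad x(0)=x_0,\quad (x(t),u(t))\in\calZ\ \text{ a.e.}
\end{equation}
The problem is \emph{unconstrained} if $\calZ=\calX\times\calU$. An \emph{optimal pair} is a minimizer with finite cost. An \emph{optimal steady state} is a minimizer of $\ell$ on $\calE\cap\calZ$. The generalized LQ problem of~\cite{LG} is the unconstrained problem in Hilbert spaces with $f(y,u)=\|y\|^2+\|Ku\|^2$ and $K$ bounded and coercive. In that case $d$ can be absorbed into $z$ and $v$.

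\begin{defn}
Let $M,k>0$. The unconstrained problem has the \emph{$(M,k)$-turnpike property} if optimal pairs exist for all $T>0$ and $x_0\in\calX$, and there are $(x_e,u_e)\in\calE$ and $b\ge0$, independent of $T$ and $x_0$, such that every optimal pair satisfies
\begin{equation}\label{exp}
\|x(t)-x_e\|+\|u(t)-u_e\|\le M\big(e^{-kt}\|x_0-x_e\|+e^{-k(T-t)}b\big)\quad\text{for a.e. }t\in[0,T].
\end{equation}
\end{defn}

On bounded sets of initial states, \eqref{exp} gives the exponential turnpike estimate of~\cite{LG}. The number $b$ measures the final transient, and it may depend on the system and on $d,z,v$.

\begin{defn}
Fix an optimal steady state $(x_e,u_e)$ and a nonempty bounded set $\calN\subset\calX$. The \emph{turnpike time} at distance $\eps>0$ is
\[
\Theta(\eps):=\sup\big|\{t\in[0,T]\ :\ \|x(t)-x_e\|+\|u(t)-u_e\|>\eps\}\big|,
\]
where the supremum runs over all $T>0$, all $x_0\in\calN$ and all optimal pairs.
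\end{defn}

The measure turnpike property means that $\Theta$ is finite. Estimate~\eqref{exp} implies $\Theta(\eps)=O(\log(1/\eps))$ as $\eps\to0$.

For constrained problems we use the following Slater condition on $\calN$.
\begin{enumerate}
\item[(S)] There are $H,r_0>0$ with this property. From every $x_0\in\calN$ starts a trajectory $(\bar x,\bar u)$ on $[0,\infty)$ such that, for a.e.\ $t$, we have $\|\bar x(t)\|+\|\bar u(t)\|\le H$ and the closed ball of radius $r_0$ around $(\bar x(t),\bar u(t))$ lies in $\calZ$.
\end{enumerate}
The optimal steady state may lie on the boundary of $\calZ$. For an unconstrained problem with a system in $\Sigma(N)$, condition (S) always holds, with $\bar u=F\bar x$.

A \emph{multiplier} for an optimal steady state $(x_e,u_e)$ is a triple $(\phi_e,\nu,p)$ with the following properties. The functional $\phi_e$ is a subgradient of $f$ at $w_e:=(Cx_e,u_e)-d$. The functional $\nu\in(\calX\times\calU)^*$ is nonnegative on $\calZ-(x_e,u_e)$. Finally $p\in\calX^*$, and
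\begin{equation}\label{mult}
\ip{\phi_e}{(Cx,u)}+\ip zx+\ip vu=\ip{\nu}{(x,u)}+\ip p{Ax+Bu},\qquad\forall(x,u)\in D(A)\times\calU .
\end{equation}
The vector $p$ is the adjoint steady state. Lemma~\ref{test} below shows that multipliers exist under (S) for systems in $\Sigma(N)$.

\subsection{Sections of convex functions and $\delta$-monotonicity}

For $w\in\calW$ and $\phi\in\partial f(w)$, the \emph{Bregman function} of $f$ at $(w,\phi)$ is
\[
D(a):=f(w+a)-f(w)-\ip\phi a,\qquad a\in\calW .
\]
It satisfies \eqref{F}, it is nonnegative, and $D(0)=0$. Its \emph{sections} and their outer and inner radii are, for $h>0$,
\[
S_h:=\{D\le h\},\qquad R(h):=\sup_{a\in S_h}\|a\|,\qquad r(h):=\inf_{a\notin S_h}\|a\| .
\]
We have $0<r(h)\le R(h)<\infty$, and we call $R(h)/r(h)$ the \emph{eccentricity} of $S_h$. By convexity, $\lambda S_h\subset S_{\lambda h}$ for $0<\lambda\le1$. Hence $R$ and $r$ are nondecreasing, while $R(h)/h$ and $r(h)/h$ are nonincreasing. In particular, $R$ and $r$ are locally Lipschitz. The same inclusion gives
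\begin{equation}\label{gauge}
\|a\|\le R(h)\big(1+D(a)/h\big),\qquad a\in\calW,\ h>0 .
\end{equation}

\begin{defn}
Let $0<\delta\le1$. We say that $\partial f$ is \emph{$\delta$-monotone} if
\[
\ip{\phi'-\phi}{w'-w}\ge\delta\,\|\phi'-\phi\|\,\|w'-w\|\qquad\text{whenever }\phi\in\partial f(w),\ \phi'\in\partial f(w').
\]
\end{defn}

Passing to an equivalent norm only changes $\delta$. In $\R^n$ with $n\ge2$, this condition holds for some $\delta$ exactly when $\nabla f$ is quasiconformal, and exactly when all sections have uniformly bounded eccentricity~\cite{KM}. We need the following Banach space version, which is proved in the appendices.

\begin{prop}\label{round}
The map $\partial f$ is $\delta$-monotone for some $\delta$ if and only if there is $\Lambda\ge2$ such that every Bregman function of $f$ satisfies
\begin{equation}\label{G1}
D(a)\le\Lambda D(a')\qquad\text{whenever }\|a\|\le2\|a'\| .
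\end{equation}
Each of the constants $\delta,\Lambda$ can be chosen in terms of the other. In this case every Bregman function also satisfies
\begin{equation}\label{G2}
D(2a)\ge(2+1/\Lambda)\,D(a),\qquad a\in\calW,
\end{equation}
the function $f$ is strictly convex and Fr\'echet differentiable, and $\calW$ is isomorphic to a Hilbert space.
\end{prop}

\begin{rem}\label{power}
Let $|\cdot|$ be an equivalent Hilbert norm on $\calW$ and let $1<q<\infty$. Then $f(w)=|w|^q$ has a $\delta$-monotone gradient. Indeed, at $w\neq0$ its Hessian lies between $m(w)I$ and $\kappa\,m(w)I$, where $m(w)>0$ and $\kappa=\max(q-1,1/(q-1))$. Averages of the Hessian along segments that avoid $0$ have the same property. This gives the inequality with $\delta=1/\kappa$ in the norm $|\cdot|$, and the remaining segments follow by continuity.
\end{rem}

\subsection{Results}

Our starting point is the main theorem of~\cite{LG}.

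\begin{thm}[Li and Guglielmi]
If $(A,B)$ is exponentially stabilizable and $(A,C)$ is exponentially detectable, then the generalized LQ problem has the exponential turnpike property at its optimal steady state.
\end{thm}

The next theorem determines all the costs in the class \eqref{F} for which this implication holds with uniform constants. From now on, $N_0$ and $\gamma_0$ are the absolute constants of Lemma~\ref{planar}.

\begin{thm}\label{main}
Let $f$ satisfy \eqref{F}, and consider unconstrained problems. The following statements are equivalent.
\begin{enumerate}
\item[(a)] The map $\partial f$ is $\delta$-monotone for some $\delta>0$.
\item[(b)] For every $N\geq1$ there are $M,k>0$ such that \eqref{OCP} has the $(M,k)$-turnpike property for every system in $\Sigma(N)$ and all $d,z,v$.
\item[(c)] There are $M,k>0$ such that \eqref{OCP} has the $(M,k)$-turnpike property for every system in $\Sigma(N_0)$ with $\calX=\R^2$ and all $d,z,v$.
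\end{enumerate}
If they hold, then $\calU$ and $\calY$ are isomorphic to Hilbert spaces. Moreover, in (b) the turnpike is the unique optimal steady state, and $M,k$ depend only on $N$ and $\delta$.
\end{thm}

For costs in which the output and the input are separated, the usual sufficient conditions turn out to be necessary.

\begin{cor}\label{separable}
Let $f(y,u)=f_1(y)+f_2(u)$ satisfy \eqref{F}. Then the statements of Theorem~\ref{main} hold if and only if there is $c>0$ such that every Bregman function of $f$ satisfies $c\|a\|^2\le D(a)\le c^{-1}\|a\|^2$ for all $a\in\calW$.
\end{cor}

Our second result applies to every cost in the class \eqref{F}, and it allows constraints.

\begin{thm}\label{time}
Assume \eqref{F} and {\rm(S)}, and let $(A,B,C)\in\Sigma(N)$. Let $(x_e,u_e)$ be an optimal steady state with multiplier $(\phi_e,\nu,p)$. Let $D$ be the Bregman function of $f$ at $(w_e,\phi_e)$, with radii $R$ and $r$. Set
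\[
\tau(h):=\int_h^1\frac{R(s)}{r(s)}\frac{ds}s\quad\text{in the unconstrained case},\qquad
\tau(h):=\int_h^1\frac{R(s)}{s}\frac{ds}s\quad\text{otherwise}.
\]
Then there is $M>0$ such that
\[
\Theta\big(MR(h)\big)\le M\big(1+\tau(h)\big),\qquad 0<h<1 .
\]
In the unconstrained case, $M$ depends only on $N$, on $D$, and on bounds for $\|p\|$ and $\sup_{x_0\in\calN}\|x_0-x_e\|$.
\end{thm}

For symmetric sections, the eccentricity is also a lower bound in the worst case.

\begin{thm}\label{lower}
Let $D$ be a Bregman function of a cost satisfying \eqref{F}. Let $h>0$ be such that $S_h=-S_h$ and $R(h)/r(h)\ge4/\gamma_0$. Then there is an unconstrained problem, with a system in $\Sigma(N_0)$ and $\calX=\R^2$, with these properties.
\begin{enumerate}
\item[(i)] The origin is an optimal steady state, with Bregman function $D$ and $p=0$.
\item[(ii)] For $T=R(h)/(16r(h))$ and some $x_0$ with $\|x_0\|\le R(h)$, every optimal pair satisfies $\|x(t)\|\ge R(h)/4$ on the whole interval $[0,T]$.
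\end{enumerate}
\end{thm}

\begin{cor}\label{rates}
Under the assumptions of Theorem~\ref{time}, the following bounds hold as $\eps\to0$.
\begin{enumerate}
\item[(a)] If $\calU,\calY$ are Hilbert spaces and $f(y,u)=\|y\|^2+\|Ku\|^2$ with $K$ bounded and coercive, then $\Theta(\eps)=O(1/\eps)$, whatever the closed convex set $\calZ$.
\item[(b)] If $\calU,\calY$ are $L^q$ spaces with $1<q<\infty$ and $q\ne2$, if $f(y,u)=\|y\|^q+\|u\|^q$, and if the problem is unconstrained, then $\Theta(\eps)=O(\eps^{-|q-2|/\min(q,2)})$.
\end{enumerate}
Each of these orders is attained by a fixed problem.
\end{cor}

\begin{rem}
The necessity of (a) in Theorem~\ref{main} concerns the uniform property. A particular problem may have an exponential turnpike when (a) fails; see Proposition~\ref{expprop}. Also, the times in Theorems~\ref{time} and~\ref{lower} have the same order when the eccentricity is comparable to a negative power of $h$, but we do not claim this for every cost. These two theorems concern all optimal pairs and do not assert that such pairs exist.
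\end{rem}

\section{Methods}\label{methods}

In Sections~\ref{sec:range}--\ref{sec:exp} the system belongs to $\Sigma(N)$. We set
\[
\omega:=\frac1{2N},\qquad \calT_t:=e^{t(A+BF)},\qquad G\xi:=(C\xi,F\xi).
\]
The \emph{output} of a trajectory $(x,u)$ is $w:=(Cx,u)$. Since $\dot x=(A+LC)x+Bu-LCx$, every trajectory satisfies
\begin{equation}\label{detect}
\|x(t)\|\le Ne^{-2\omega t}\|x(0)\|+N^2\int_0^te^{-2\omega(t-s)}\|w(s)\|\,ds .
\end{equation}

\subsection{Closed range test and rotated cost}\label{sec:range}

\begin{lem}\label{test}
Assume {\rm(S)}. Then every optimal steady state has a multiplier. If $\calW$ is reflexive, an optimal steady state exists.
\end{lem}

\begin{proof}
The operator $Q\xi:=\big((A+BF)^{-1}\xi,\,F(A+BF)^{-1}\xi\big)$ is a bounded right inverse of $(x,u)\mapsto Ax+Bu$. Recall that every trajectory satisfies $\int_0^Tx\,dt\in D(A)$ and
\begin{equation}\label{integrated}
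A\int_0^Tx\,dt+B\int_0^Tu\,dt=x(T)-x(0).
\end{equation}
Take the mean over $[0,T]$ of a trajectory from (S). By convexity, the ball of radius $r_0$ around this mean lies in $\calZ$. Subtracting $Q(\bar x(T)-\bar x(0))/T$ from the mean gives a point of $\calE$. For large $T$, this point is interior to $\calZ$.

We may therefore apply the sum and chain rules for subdifferentials~\cite[Chapter~I, Section~5]{ET} to the sum of $\ell$ and the indicator functions of $\calZ$ and $\calE$. At an optimal steady state, they give $\phi_e\in\partial f(w_e)$ and a functional $\nu$, nonnegative on $\calZ-(x_e,u_e)$, such that
\[
\Psi(x,u):=\ip{\phi_e}{(Cx,u)}+\ip zx+\ip vu-\ip\nu{(x,u)}
\]
vanishes on $\calE$. Set $p:=\Psi\circ Q$. Since $(x,u)-Q(Ax+Bu)\in\calE$ for all $(x,u)\in D(A)\times\calU$, we obtain~\eqref{mult}.

Finally, \eqref{detect} applied to constant trajectories gives
\begin{equation}\label{steadybound}
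\|x\|\le N^3\|(Cx,u)\|,\qquad(x,u)\in\calE .
\end{equation}
So $\calE$ is isomorphic to a closed subspace of $\calW$, and $\ell$ is coercive on $\calE$. If $\calW$ is reflexive, then $\ell$ attains its minimum on the nonempty closed convex set $\calE\cap\calZ$.
\end{proof}

A translation by $(x_e,u_e)$ changes $d$, $\calZ$ and $\calN$, and adds a constant to $\ell$. It preserves (S), the multiplier and the Bregman function $D$ at $(w_e,\phi_e)$. Whenever an optimal steady state has been fixed, we may thus assume that $(x_e,u_e)=(0,0)$. We define the rotated cost by
\[
\wt\ell(x,u):=D(Cx,u)+\ip\nu{(x,u)}\quad\text{on }\calZ,\qquad \wt\ell:=+\infty\quad\text{outside }\calZ .
\]
It is convex, $\wt\ell(0,0)=0$, and $\wt\ell(x,u)\ge D(Cx,u)$. In the unconstrained case $\nu=0$, and the last inequality is an equality. By \eqref{mult} and \eqref{integrated}, every feasible trajectory satisfies
\[
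\int_0^T\ell(x,u)\,dt=T\ell(0,0)+\int_0^T\wt\ell(x,u)\,dt+\ip p{x(T)-x_0}.
\]
Hence the optimal pairs are the minimizers, among all trajectories starting at $x_0$, of
\begin{equation}\label{rotated}
\int_0^T\wt\ell(x,u)\,dt+\ip p{x(T)} .
\end{equation}

\subsection{A weighted comparison inequality}

The next lemma takes the place of the Riccati equation. We shrink an optimal pair by a time dependent factor, and we repair the dynamics with the stabilizing feedback.

\begin{lem}\label{compare}
Let $(x,u)$ be an optimal pair and let $(\bar x,\bar u)$ be any trajectory. Let $\rho>0$ and $\sigma$ be Lipschitz functions on $[0,T]$. Define
\begin{equation}\label{xi}
\xi(t):=\calT_t\big(\rho(0)x_0-\sigma(0)\bar x(0)\big)+\int_0^t\calT_{t-s}\big(\rho'x-\sigma'\bar x\big)(s)\,ds
\end{equation}
and $(\hat x,\hat u):=(\sigma\bar x+\xi,\ \sigma\bar u+F\xi)/\rho$. Then
\[
\int_0^T\rho\,\wt\ell(x,u)\,dt\le\int_0^T\rho\,\wt\ell(\hat x,\hat u)\,dt+\rho(T)\ip p{\hat x(T)-x(T)} .
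\]
\end{lem}

\begin{proof}
The functions $\rho x$, $\sigma\bar x$ and $\xi$ are mild solutions for the generator $A$. Their source terms are, respectively,
\[
B\rho u+\rho'x,\qquad B\sigma\bar u+\sigma'\bar x,\qquad BF\xi+\rho'x-\sigma'\bar x .
\]
Therefore $\rho(\hat x-x,\hat u-u)$ is a trajectory, and it starts at $0$. For $0<\eps<1/\max\rho$, it follows that
\[
(1-\eps\rho)(x,u)+\eps\rho(\hat x,\hat u)
\]
is a trajectory starting at $x_0$. We compare its cost \eqref{rotated} with that of $(x,u)$, use the convexity of $\wt\ell$ at each time, and divide by $\eps$.
\end{proof}

For a nonnegative function $\varphi$ on $[0,T]$, let
\[
\calK\varphi(t):=\int_0^t\omega e^{-\omega(t-s)}\varphi(s)\,ds .
\]
The kernel has mass at most one. We call $\rho>0$ \emph{slow} if $\log\rho$ is Lipschitz with constant $\omega/2$. In that case $\rho(t)\le e^{\omega|t-s|/2}\rho(s)$ for all $s,t$, and so
\begin{equation}\label{slow}
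\calK\rho\le2\rho,\qquad\int_0^T\rho\,\calK\varphi\,dt\le2\int_0^T\rho\varphi\,dt,\qquad\sup_{[0,T]}\rho\,\calK\varphi\le\int_0^T\rho\varphi\,dt .
\end{equation}

\subsection{Exponential estimate for round sections}\label{sec:exp}

The following result uses the geometry of the cost only at the turnpike.

\begin{prop}\label{expprop}
Consider an unconstrained problem with a system in $\Sigma(N)$, and an optimal steady state with a multiplier. Suppose that the Bregman function $D$ at $(w_e,\phi_e)$ satisfies \eqref{G1} and \eqref{G2}. Then there is $b\ge0$, with $b=0$ if $p=0$, such that all optimal pairs satisfy \eqref{exp}. The constants $M,k$ depend only on $N$ and $\Lambda$.
\end{prop}

\begin{proof}
Implicit constants depend only on $N$ and $\Lambda$. We assume $(x_e,u_e)=(0,0)$.

\emph{Step 1: a radial profile.} Let $\Phi(s):=\sup_{\|a\|\le1}D(sa)$ for $s\ge0$. This function is convex and continuous, and $\Phi(0)=0$. By \eqref{G1} and \eqref{G2},
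\begin{equation}\label{Phi}
D(a)\le\Phi(\|a\|)\le\Lambda D(a),\qquad(2+1/\Lambda)\Phi(s)\le\Phi(2s)\le\Lambda\Phi(s).
\end{equation}
In particular $\Phi(s+s')\lesssim\Phi(s)+\Phi(s')$, and $s\lesssim s'$ implies $\Phi(s)\lesssim\Phi(s')$. Since $D\not\equiv0$, the function $\Phi$ is positive on $(0,\infty)$ and strictly increasing. Moreover, $\Phi(s)/s$ is nondecreasing, with limits $0$ at zero and $\infty$ at infinity. If $p\ne0$, we choose $b>0$ with $\Phi(b)=\|p\|b$. Otherwise we set $b=0$.

For each $\eps\in(0,1)$ there is $\lambda\ge1$, depending only on $\eps$ and $\Lambda$, such that
\begin{equation}\label{young}
\lambda\Phi(s/\lambda)\le\eps\Phi(s),\qquad\|p\|s\le\eps\Phi(s)+\lambda\Phi(b),\qquad s\ge0 .
\end{equation}
The first inequality follows from \eqref{Phi} when $\lambda$ is a large power of $2$. The second is clear if $p=0$ or $s\le\lambda b$. In the remaining case, $\|p\|s=s\Phi(b)/b\le\lambda\Phi(s/\lambda)\le\eps\Phi(s)$.

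\emph{Step 2: a weighted estimate.} Fix $t_0\in[0,T]$ and $0<\mu\le\omega/2$. Set
\[
\rho(t):=e^{-\mu|t-t_0|},\qquad E:=\int_0^T\rho\,\Phi(\|w\|)\,dt<\infty .
\]
We apply Lemma~\ref{compare} with $\sigma=0$. By \eqref{xi} and then \eqref{detect},
\[
\|\hat x(t)\|\le Ne^{-\omega t}\|x_0\|+\mu N\int_0^te^{-\omega(t-s)}\|x(s)\|\,ds\lesssim e^{-\omega t}\|x_0\|+\mu\,\calK\|w\|(t).
\]
Convexity and Jensen's inequality now give
\[
\wt\ell(\hat x,\hat u)=D(G\hat x)\lesssim e^{-\omega t}\Phi(\|x_0\|)+\mu\,\calK\big[\Phi(\|w\|)\big].
\]
For the terminal term, \eqref{detect}, \eqref{young} and \eqref{slow} yield
\begin{align*}
\rho(T)\|p\|\,\|\hat x(T)-x(T)\|&\lesssim\rho(T)\|p\|\big(e^{-\omega T}\|x_0\|+\calK\|w\|(T)\big)\\
&\le\rho(0)\Phi(\|x_0\|)+\eps E+2\lambda\rho(T)\Phi(b).
\end{align*}
Using \eqref{Phi} and \eqref{slow} again, we arrive at
\[
E\lesssim\rho(0)\Phi(\|x_0\|)+(\mu+\eps)E+\lambda\rho(T)\Phi(b),
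\]
with a constant independent of $\mu$ and $\eps$. We fix $\mu$ and $\eps$ so small that the middle term can be absorbed. Then
\begin{equation}\label{Gamma}
E\lesssim\Gamma:=e^{-\mu t_0}\Phi(\|x_0\|)+e^{-\mu(T-t_0)}\Phi(b).
\end{equation}
By \eqref{detect}, Jensen's inequality and \eqref{slow}, we also have $\Phi(\|x(t_0)\|)\lesssim\Gamma$.

\emph{Step 3: the control.} Let $t_0<T$ be a Lebesgue point of $\|w\|$. Take a new pair $\eps,\lambda$ as in \eqref{young}. For small $\iota>0$, let
\[
I:=[t_0,t_0+\iota],\qquad s_\iota:=\frac1\iota\int_I\|w\|\,dt,\qquad\zeta(t):=-\int_0^t\calT_{t-s}B\mathbf 1_I(s)u(s)\,ds .
\]
Then $\zeta=0$ on $[0,t_0]$, and $\|\zeta(t)\|\lesssim\iota s_\iota e^{-\omega(t-t_0)}$ for $t\ge t_0$. The pair $(x+\zeta,\,u-\mathbf 1_Iu+F\zeta)$ is a trajectory starting at $x_0$.

On $I$, its output is $(Cx,0)+G\zeta$, and
\[
D\big((Cx,0)+G\zeta\big)\lesssim\Phi(\|x\|)+\Phi(\iota s_\iota).
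\]
For $t>t_0+\iota$, its output is $w+G\zeta$. Put $\theta:=\iota\lambda e^{-\omega(t-t_0)}$, which is at most $1$ for small $\iota$. By convexity,
\[
D(w+G\zeta)-D(w)\le\theta D(w+G\zeta/\theta)\lesssim\theta\big(\Phi(\|w\|)+\Phi(s_\iota/\lambda)\big).
\]
Since $e^{-\omega(t-t_0)}\le\rho(t)$ for $t\ge t_0$, the optimality of $(x,u)$ in \eqref{rotated} gives
\[
\int_ID(w)\,dt\lesssim\int_I\big(\Phi(\|x\|)+\Phi(\iota s_\iota)\big)dt+\iota\lambda E+\iota\lambda\Phi(s_\iota/\lambda)+\iota e^{-\omega(T-t_0)}\|p\|s_\iota .
\]
By Jensen's inequality, the left-hand side is at least $\iota\Phi(s_\iota)/\Lambda$. We divide by $\iota$, let $\iota\to0$, and use \eqref{young} and Step~2. The result is
\[
\Phi(\|w(t_0)\|)\lesssim\lambda\Gamma+\eps\Phi(\|w(t_0)\|).
\]
Choosing $\eps$ small, we obtain $\Phi(\|w(t_0)\|)\lesssim\Gamma$.

\emph{Step 4: conclusion.} Let $k:=\mu/\log_2\Lambda$. Iterating $\Phi(2s)\le\Lambda\Phi(s)$ gives $e^{-\mu t}\Phi(s)\le\Lambda\Phi(e^{-kt}s)$ for $s,t\ge0$. Hence, for some $M\ge1$ and a.e.\ $t_0$,
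\[
\Phi\big(\|x(t_0)\|+\|u(t_0)\|\big)\le M\,\Phi\big(e^{-kt_0}\|x_0\|+e^{-k(T-t_0)}b\big).
\]
Since $M\Phi(s)\le\Phi(Ms)$ and $\Phi$ is strictly increasing, \eqref{exp} follows.
\end{proof}

\subsection{Planar test systems}

Let a functional $\phi$ almost annihilate a direction $a$. We construct a system that can linger with output along $a$, and whose first state moves appreciably only through the $\phi$-component of the output. Its structural bounds do not depend on $a$ and $\phi$. The plane carries the Euclidean norm.

\begin{lem}\label{planar}
There are absolute constants $N_0\ge1$ and $\gamma_0\in(0,1)$ with the following property. Let $a\in\calW$ and $\phi\in\calW^*$ be unit vectors, set $\kappa:=\ip\phi a$, and suppose that $0\le\kappa\le\gamma\le\gamma_0$. Then there is a system in $\Sigma(N_0)$ with $\calX=\R^2$ such that
\begin{enumerate}
\item[(i)] some trajectory starting at $(1,0)$ has output $e^{-\gamma t}a$;
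\item[(ii)] every trajectory satisfies $\dot x_1=-(\gamma-\kappa)x_1-\ip\phi w$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $a=(y_a,u_a)$ and $\phi=(\psi,\chi)$, and set $\alpha:=\|u_a\|$. Thus $\|y_a\|+\alpha=1$ and $\max(\|\psi\|,\|\chi\|)=1$. Choose unit vectors $\chi_1\in\calU^*$ and $y_0\in\calY$ with $\ip{\chi_1}{u_a}=\alpha$ and $\ip\psi{y_0}\ge\|\psi\|/2$.

We claim that some $y_1\in\{-y_0,0,y_0\}$ satisfies, with $\beta:=\ip\psi{y_1}$,
\begin{equation}\label{choice}
\|y_a-\alpha y_1\|\ge\tfrac15,\qquad\|\chi+\beta\chi_1\|\ge\tfrac15 .
\end{equation}
If the first inequality failed for two candidates, we would get $\alpha<2/5$ and $\|y_a\|<3/5$. If the second failed for two candidates, we would get $\|\psi\|<4/5$ and $\|\chi\|<3/5$. Both conclusions are false, so one of the three candidates satisfies \eqref{choice}.

Define $Cx:=x_1y_a+x_2y_1$ and
\[
\dot x_1=-(\gamma-\kappa)x_1-\ip\psi{Cx}-\ip\chi u,\qquad\dot x_2=-x_2-\alpha x_1+\ip{\chi_1}u .
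\]
Property (ii) is the first equation. Property (i) holds with $x(t)=(e^{-\gamma t},0)$ and $u(t)=e^{-\gamma t}u_a$.

By \eqref{choice}, there is $u_1\in\calU$ with $\|u_1\|\le6$ and $\ip{\chi+\beta\chi_1}{u_1}=1$. Put $\eta:=x_1-\beta x_2$ and $Fx:=x_1u_a+\eta u_1$. The equation $\dot x=(A+BF)x$ becomes
\[
\dot\eta=-\eta-\gamma x_1,\qquad\dot x_2=-x_2+\ip{\chi_1}{u_1}\eta .
\]
Similarly, there is $\psi_1\in\calY^*$ with $\|\psi_1\|\le5$ and $\ip{\psi_1}{y_a-\alpha y_1}=1$. Put $\zeta:=x_2+\alpha x_1$ and $Ly:=\big(\ip{\psi-\psi_1}y,\ \alpha\ip{\psi_1}y\big)$. Since $Cx=x_1(y_a-\alpha y_1)+\zeta y_1$, the equation $\dot x=(A+LC)x$ becomes
\[
\dot\zeta=-\zeta-\alpha(\gamma-\kappa)x_1,\qquad\dot x_1=-x_1-\ip{\psi_1}{y_1}\zeta-(\gamma-\kappa)x_1 .
\]
In both cases, the matrix in the new coordinates is within $O(\gamma_0)$ of a triangular matrix with diagonal $(-1,-1)$ and off-diagonal entry of modulus at most $6$. The changes of coordinates, their inverses and the operators $B,C,F,L$ are bounded by absolute constants. It suffices to choose $\gamma_0$ small and then $N_0$ large.
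\end{proof}

Any Bregman function can be placed at the turnpike of such a system. Given $w_0\in\calW$ and $\phi_0=(\psi_0,\chi_0)\in\partial f(w_0)$, choose $d=-w_0$, $z=-C^*\psi_0$ and $v=-\chi_0$. Then
\begin{equation}\label{place}
\ell(x,u)=f(w_0)+D(Cx,u),
\end{equation}
where $D$ is the Bregman function at $(w_0,\phi_0)$. The origin is an optimal steady state, with multiplier $(\phi_0,0,0)$.

\subsection{Proof of Theorem~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{main}]
(a)$\Rightarrow$(b). By Proposition~\ref{round}, the space $\calW$ is isomorphic to a Hilbert space, and so are $\calU$ and $\calY$. Lemma~\ref{test} provides an optimal steady state and a multiplier. The steady state is unique, by \eqref{steadybound} and the strict convexity of $f$.

By \eqref{Phi}, there is $c>0$ such that $D(a)\ge c\|a\|^{q}$ for $\|a\|\ge1$, where $q:=\log_2(2+1/\Lambda)>1$. So the functional \eqref{rotated} is infinite outside the reflexive space $L^q(0,T;\calU)$. On this space it is convex and coercive, it is finite at $u=0$, and it is lower semicontinuous by Fatou's lemma. Hence optimal pairs exist. Proposition~\ref{expprop} gives \eqref{exp}, with $M,k$ depending only on $N$ and $\delta$.

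(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(a). Choose $t_1>0$ with $Me^{-kt_1}\le1/4$, and set
\[
\gamma:=\min\Big(\gamma_0,\ \frac1{8t_1+4}\Big).
\]
We show that $\partial f$ is $\gamma^2$-monotone. If it is not, there are $\phi_0\in\partial f(w_0)$, numbers $s,m>0$ and unit vectors $a,\phi$ such that
\[
\phi_0+m\phi\in\partial f(w_0+sa),\qquad0\le\kappa:=\ip\phi a<\gamma^2 .
\]
Let $D$ be the Bregman function at $(w_0,\phi_0)$. Since $m\phi\in\partial D(sa)$, $D(0)=0$ and $D\ge0$, we have
\begin{equation}\label{subgrad}
D(sa)\le ms\kappa,\qquad\ip\phi w\le s\kappa+D(w)/m\quad\text{for all }w\in\calW .
\end{equation}
Take the system of Lemma~\ref{planar} with the cost \eqref{place}. The zero trajectory is optimal from $x_0=0$ for every horizon. So the equilibrium in \eqref{exp} must be the origin.

Now let $x_0=(s,0)$. By Lemma~\ref{planar}(i), some trajectory from $x_0$ has output $e^{-\gamma t}sa$. Hence, for every $T>t_1$, an optimal pair satisfies
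\[
\int_0^TD(w)\,dt\le\int_0^\infty e^{-\gamma t}D(sa)\,dt\le ms\kappa/\gamma .
\]
By Lemma~\ref{planar}(ii) and \eqref{subgrad},
\[
x_1(t_1)\ge se^{-\gamma t_1}-\int_0^{t_1}\Big(s\kappa+\frac{D(w)}m\Big)dt\ge s\Big(1-\gamma t_1-\kappa t_1-\frac\kappa\gamma\Big)\ge s\big(1-\gamma(2t_1+1)\big)\ge\frac{3s}4 .
\]
On the other hand, \eqref{exp} and the continuity of $x$ give $\|x(t_1)\|\le s/4+Mbe^{-k(T-t_1)}$. This is a contradiction for large $T$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{separable}]
The two-sided quadratic bound implies \eqref{G1}. Conversely, assume \eqref{G1}, and let implicit constants depend only on $\Lambda$. The functions $f_1,f_2$ are differentiable by Proposition~\ref{round}. Let $D^1_y$ and $D^2_u$ be their Bregman functions at $y$ and $u$. Fix a unit vector $e\in\calU$, and put $\Psi(s):=D^2_0(se)$.

Condition \eqref{G1} at the point $(y,0)$ gives $D^1_y(y')\asymp\Psi(\|y'\|)$. At the point $(0,u)$, it then gives $D^2_u(u')\asymp\Psi(\|u'\|)$. For $\varphi(t):=f_2(te)$, it follows that
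\[
s\big(\varphi'(t+s)-\varphi'(t)\big)=D^2_{te}(se)+D^2_{(t+s)e}(-se)\asymp\Psi(s),\qquad t\in\R,\ s>0 .
\]
Summing over $n$ consecutive intervals gives $\Psi(ns)\asymp n^2\Psi(s)$, uniformly in $n$ and $s$. Comparing both $\Psi(j/n)$ and $\Psi(1)$ with $\Psi(1/n)$, we find $\Psi(s)\asymp s^2\Psi(1)$ for rational $s>0$. By continuity, this holds for all $s>0$. Since $\Psi(1)>0$, the proof is complete.
\end{proof}

\subsection{Proof of the estimates on the turnpike time}

\begin{proof}[Proof of Theorem~\ref{time}]
We assume $(x_e,u_e)=(0,0)$. Fix $h\in(0,1)$ and an optimal pair $(x,u)$ with $x_0\in\calN$. Implicit constants do not depend on $h$, $T$, $x_0$ or the optimal pair. In the constrained case, we write $r(s):=s$ throughout this proof.

\emph{Step 1: room for corrections.} Let $(\bar x,\bar u)$ be the trajectory from $x_0$ given by (S), with output $\bar w$. In the unconstrained case we take $\bar u=F\bar x$. We claim that there are $c_0,H_1>0$ such that $\varrho:=c_0r$ satisfies, for $0<s\le1$ and a.e.\ $t$,
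\begin{equation}\label{room}
\varrho(s)\le R(s),\qquad\wt\ell\big(s\bar x(t)+\xi,\ s\bar u(t)+F\xi\big)\le H_1s\quad\text{whenever }\|\xi\|\le\varrho(s).
\end{equation}
Without constraints, take $c_0=1/(5N)$. Then $\|2G\xi\|<r(s)$, so the value of $\wt\ell$ in \eqref{room} is at most
\[
\tfrac12D(2s\bar w)+\tfrac12D(2G\xi)\le\tfrac s2D(2\bar w)+\tfrac s2 ,
\]
and $\bar w$ is bounded. With constraints, take $c_0=\min\big(R(1),\,r_0/(1+N)\big)$. Then $\varrho(s)\le sR(1)\le R(s)$. The point $(\bar x,\bar u)+(\xi,F\xi)/s$ lies in a fixed bounded subset of $\calZ$, on which $\wt\ell$ is bounded. Convexity and $\wt\ell(0,0)=0$ give \eqref{room}.

\emph{Step 2: the weight.} Fix $0<\mu\le\omega/4$ with $4N^2\mu\,(1+H/\varrho(1))\le1$. Let $g_1,g_2:[0,T]\to(0,1]$ solve
\begin{equation}\label{ode}
g_1'=-\frac{\mu\,g_1\,\varrho(g_1)}{R(g_1)+\|x\|},\quad g_1(0)=1,\qquad\qquad
g_2'=\frac{\mu\,g_2\,\varrho(g_2)}{R(g_2)+\|x\|},\quad g_2(T)=1 .
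\end{equation}
The right-hand sides are continuous in $t$, locally Lipschitz in $g_i$, and bounded in modulus by $\mu g_i$. So the solutions exist on $[0,T]$. Set
\[
g:=\max(g_1,g_2,h),\qquad J:=\{g>h\},\qquad\rho:=1/g,\qquad\sigma(t):=e^{-\mu\operatorname{dist}(t,J)} .
\]
The set $J$ is the union of two intervals, one containing $0$ and one containing $T$. Both $\rho$ and $\sigma$ equal $1$ at the endpoints of $[0,T]$, and their logarithms are $\mu$-Lipschitz. Moreover $\int_0^T\sigma\,dt\le|J|+2/\mu$. We will estimate
\[
E:=\int_0^T\rho\,D(w)\,dt<\infty
\]
in terms of $|J|$, and then $|J|$ in terms of $E$.

\emph{Step 3: estimate of $E$.} Let $m:=\sigma\varrho(g)/g$. Since $\varrho(s)$ is nondecreasing and $\varrho(s)/s$ is nonincreasing, $\log(\varrho(s)/s)$ is a $1$-Lipschitz function of $\log s$. Hence $m$ is slow, and $m\ge\sigma\varrho(1)$.

We have $\rho'=0$ a.e.\ outside $J$. On $J$ we have $\sigma=1$, and \eqref{ode} gives $|\rho'|\,\|x\|\le\mu m$. Therefore
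\[
\|\rho'x-\sigma'\bar x\|\le\mu\big(1+H/\varrho(1)\big)m\quad\text{a.e.}
\]
The function $\xi$ in \eqref{xi} vanishes at $0$. By \eqref{slow} and the choice of $\mu$,
\[
\|\xi\|\le(N/\omega)\,\mu\big(1+H/\varrho(1)\big)\calK m\le m .
\]
Thus $\xi_1:=g\xi/\sigma$ satisfies $\|\xi_1\|\le\varrho(g)$. Since $(\hat x,\hat u)=\sigma\,(g\bar x+\xi_1,\ g\bar u+F\xi_1)$, convexity and \eqref{room} give $\rho\,\wt\ell(\hat x,\hat u)\le H_1\sigma$. Lemma~\ref{compare} now yields
\[
E\le H_1\big(|J|+2/\mu\big)+\|p\|\big(H+\varrho(1)+\|x(T)\|\big).
\]
By superlinearity, there is $M_1$ such that $2N^3\|p\|\,\|a\|\le\frac12D(a)+M_1$ for all $a$. So \eqref{detect} and \eqref{slow} give $\|p\|\,\|x(T)\|\le N\|p\|\,\|x_0\|+\frac12E+M_1$. We conclude that
\begin{equation}\label{Ebound}
E\lesssim1+|J| .
\end{equation}

\emph{Step 4: estimate of $|J|$.} Let $\Xi:=\rho\,\big(D(w)+\calK[D(w)]\big)$. By \eqref{slow}, we have $\int_0^T\Xi\,dt\le3E$. For each $t$, we use \eqref{gauge} at the level $g(t)$, both for $w(t)$ and inside the integral in \eqref{detect}. Since also $e^{-2\omega t}\le g(t)\le R(g(t))/R(1)$, we find a constant $M_2$ such that
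\begin{equation}\label{pointwise}
\|x(t)\|+\|w(t)\|\le M_2\,R(g(t))\,\big(1+\Xi(t)\big)\quad\text{a.e.}
\end{equation}
Together with \eqref{Ebound}, this gives
\[
\int_J\frac{R(g)+\|x\|}{R(g)}\,dt\lesssim|J|+E\lesssim1+|J| .
\]
On the other hand, \eqref{ode} and the substitutions $s=g_i(t)$ give
\[
\int_J\frac{R(g)}{R(g)+\|x\|}\,dt\le\frac1\mu\sum_{i=1}^2\int_{\{g_i>h\}}\frac{R(g_i)}{\varrho(g_i)}\,\frac{|g_i'|}{g_i}\,dt\le\frac{2\tau(h)}{\mu c_0} .
\]
By the Cauchy--Schwarz inequality, $|J|^2\lesssim\tau(h)(1+|J|)$. Hence $|J|+E\lesssim1+\tau(h)$.

Outside $J$ we have $g=h$. So \eqref{pointwise} shows that $\|x\|+\|u\|\le2M_2R(h)$ a.e.\ outside $J\cup\{\Xi>1\}$. This set has measure at most $|J|+3E\lesssim1+\tau(h)$, which proves the estimate. In the unconstrained case, $H,H_1,c_0,\mu,M_1,M_2$ depend only on the quantities listed in the statement.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
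Write $R=R(h)$ and $r=r(h)$. There is a point outside $S_h$ of norm at most $2r$. Separating it from $S_h$, we obtain a unit functional $\phi$ with $\phi\le2r$ on $S_h$. As in \eqref{gauge}, it follows that
\[
\ip\phi w\le2r\big(1+D(w)/h\big),\qquad w\in\calW .
\]
Choose a unit vector $a$ and $s\in[R/2,R]$ with $sa\in S_h$. By symmetry, we may assume that $\kappa:=\ip\phi a\ge0$. Then $\kappa\le4r/R\le\gamma_0$.

Take the system of Lemma~\ref{planar} with $\gamma=\kappa$, the cost \eqref{place}, and $x_0=(s,0)$. Some trajectory from $x_0$ has its output in $S_h$ at all times. So every optimal pair satisfies $\int_0^TD(w)\,dt\le hT$. Since $\dot x_1=-\ip\phi w$, we get $x_1(t)\ge s-4rT\ge R/4$ on $[0,T]$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{rates}]
Implicit constants may depend on the problem, and $0<h<1$.

(a) Here $D(a)\gtrsim\|a\|^2$. So $R(h)\lesssim h^{1/2}$. Since $r(s)\ge sr(1)$ for $s\le1$, we have $\tau(h)\lesssim h^{-1/2}$ with or without constraints. We apply Theorem~\ref{time} with $h$ a small multiple of $\eps^2$.

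(b) Let $\alpha:=\max(q,2)$ and $\beta:=\min(q,2)$. For real $s,t$ we have the standard estimate
\[
|s+t|^q-|s|^q-q|s|^{q-2}st\asymp(|s|+|t|)^{q-2}t^2 .
\]
With H\"older's inequality, it gives $\|a\|^\alpha\lesssim D(a)\lesssim\|a\|^\beta$ for $\|a\|\le1$. Hence $R(h)\lesssim h^{1/\alpha}$, $r(h)\gtrsim h^{1/\beta}$ and $\tau(h)\lesssim h^{1/\alpha-1/\beta}$. Taking for $h$ a small multiple of $\eps^\alpha$, we get $\Theta(\eps)\lesssim\eps^{1-\alpha/\beta}$, as claimed.

Example~\ref{heat} shows that these orders are attained.
\end{proof}

\section{Applications}\label{appli}

We consider variants of the two models treated in~\cite{LG}. In all of them, optimal pairs exist by the direct method.

\begin{example}[The heat equation]\label{heat}
An insulated bar carries a heater, a cooler and a sensor, with profiles $b_1,b_2,c\in L^2(0,1)$ of integral one. Its temperature $\theta(s,t)$ solves
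\[
\partial_t\theta=\partial_s^2\theta+b_1u_1-b_2u_2,\qquad\partial_s\theta(0,t)=\partial_s\theta(1,t)=0,\qquad C\theta=\int_0^1c\,\theta\,ds .
\]
We take $\calX=L^2(0,1)$. The mean $\bar\theta$ satisfies $\bar\theta'=u_1-u_2$, and the heat semigroup is exponentially stable on functions of mean zero. It follows that $F\theta=(-\bar\theta,0)$ and $Ly=-y\mathbf 1$ make $A+BF$ and $A+LC$ exponentially stable.

\emph{Quadratic cost with a price for fuel.} Consider
\[
\ell(\theta,u)=|C\theta-y_0|^2+u_1^2+u_2^2+u_1+u_2,\qquad0\le u_1,u_2\le1 .
\]
The optimal steady state is $\theta\equiv y_0$, $u=0$. Let $\calN$ be the unit ball around this temperature. Condition (S) holds with $\bar u=(\frac12,\frac12)$, so $\Theta(\eps)=O(1/\eps)$.

Conversely, let $\eps\le1/2$, $\theta_0\equiv y_0+2\eps$ and $T=1/(5\eps)$. The zero control costs $4\eps/5$. A control that lowers the mean by $\eps$ costs at least $\int_0^Tu_2\,dt\ge\eps$. So the optimal temperature satisfies $\|\theta(t)-y_0\|\ge\bar\theta(t)-y_0>\eps$ on all of $[0,T]$. Therefore
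\[
\Theta(\eps)\asymp1/\eps .
\]
In particular the exponential turnpike property fails, although the cost is quadratic and the system is stabilizable and detectable.

\emph{Power costs.} Now remove the cooler and the constraints, so that $u=u_1\in\R$. Let
\[
\ell=|C\theta|^q+|u+1|^q-qu\quad\text{if }q>2,\qquad\ell=|C\theta+1|^q-qC\theta+|u|^q\quad\text{if }1<q<2 .
\]
In both cases $\ell=1+D_1(C\theta)+D_2(u)$, with $D_1,D_2$ convex and nonnegative. Near zero, $D_1(y)\asymp|y|^\alpha$ and $D_2(u)\asymp|u|^\beta$, where $\alpha=\max(q,2)$ and $\beta=\min(q,2)$. The optimal steady state is the origin, and we take for $\calN$ the unit ball.

From $\theta_0\equiv2\eps$, the zero control has rotated cost $TD_1(2\eps)$. By Jensen's inequality, a control that lowers the mean by $\eps$ at some time has rotated cost at least $TD_2(-\eps/T)$. The second quantity is larger when $T$ is a small multiple of $\eps^{1-\alpha/\beta}$ and $\eps$ is small. Therefore
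\[
\Theta(\eps)\asymp\eps^{-|q-2|/\min(q,2)} .
\]
By contrast, the cost $|C\theta|^q+|u|^q$, with no target and no linear terms, has an exponential turnpike by Proposition~\ref{expprop}. So for every $q\ne2$, targets and linear terms can destroy the exponential turnpike property. For $q=2$ they cannot~\cite[Theorem~3.10]{GL}.
\end{example}

\begin{example}[Elastic string]
Let $I\subset(0,1)$ be a nonempty open interval, and consider
\[
\partial_t^2\varphi=\partial_s^2\varphi+\mathbf 1_Iu,\qquad\varphi(0,t)=\varphi(1,t)=0 .
\]
The state is $x=(\varphi,\partial_t\varphi)\in\calX=H_0^1(0,1)\times L^2(0,1)$, with the energy norm. We take $\calU=\calY=L^2(0,1)$ and $Cx=\partial_t\varphi$. This system is exactly controllable and exactly observable, hence exponentially stabilizable and detectable; see~\cite{TW} and~\cite[Section~4]{LG}. For $1<q<\infty$, let
\[
\ell(x,u)=\big(\|\partial_t\varphi\|^2+\|u-u_0\|^2\big)^{q/2}+\ip zx+\ip vu .
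\]
By Remark~\ref{power} and Theorem~\ref{main}, estimate \eqref{exp} holds with $M,k$ depending only on $q$ and $I$. When $z=v=0$, the optimal steady state has $u_e=u_0$ and zero velocity. At this point the Hessian of the cost vanishes for $q>2$ and blows up for $q<2$.

Finally, let $q=2$ and confine the string between two obstacles, by the pointwise constraint $|\varphi(s,t)|\le1$. Let $\calN$ be a ball around the origin of radius less than $2$. The energy is conserved when $u=0$, and $\|\varphi\|_\infty\le\frac12\|\partial_s\varphi\|$. So (S) holds with $\bar u=0$. Lemma~\ref{test} and Corollary~\ref{rates} give $\Theta(\eps)=O(1/\eps)$ for all $u_0,z,v$. No assumption is needed on the set where the optimal steady state touches the obstacles.
\end{example}

\section{Conclusions}

For linear systems with bounded control and observation operators, and convex costs satisfying \eqref{F}, we have identified the property of the cost that complements stabilizability and detectability. The uniform exponential turnpike property holds exactly when the sections of the cost are uniformly round, in the sense of \eqref{G1}, and this requires a Hilbert structure on inputs and outputs. In general, the eccentricity of the sections bounds the turnpike time. The resulting orders are optimal for $L^q$ costs and for constrained LQ problems under a Slater condition. Unbounded control and observation operators, and matching lower bounds for strongly asymmetric sections, are not treated here.

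\appendix

\section{Round sections in Banach spaces}

We prove Proposition~\ref{round}, except for its last assertion. The corresponding results in Euclidean and Hilbert spaces are in~\cite{KM,Kov}. Note that $\dim\calW\ge2$.

\medskip
\emph{From $\delta$-monotonicity to \eqref{G1}.} Let $g$ be any selection of $\partial f$, and set $\eps:=\delta/4$. Suppose that $\|e\|=1$, $t>0$ and $\|a-te\|\le\eps t$. For any $w$, the functional $\psi:=g(w+a)-g(w)$ satisfies
\begin{equation}\label{cone}
\ip\psi e\ge\frac{\ip\psi a}t-\eps\|\psi\|\ge\big(\delta(1-\eps)-\eps\big)\|\psi\|\ge\frac\delta2\|\psi\| .
\end{equation}
Write $\Delta_w(a):=\|g(w+a)-g(w)\|$. Let $a\ne0$, $0<s<1$ and $\|c\|\le\eps\min(s,1-s)\|a\|$. We apply \eqref{cone} with $e=a/\|a\|$ to the increments from $w$ to $w+sa+c$ and from $w+sa+c$ to $w+a$. Adding the two inequalities gives
\begin{equation}\label{diamond}
\Delta_w(sa+c)\le\frac2\delta\,\Delta_w(a).
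\end{equation}

The unit circle of a normed plane has length at most $8$. So two vectors $a',a$ of equal norm can be joined by a chain $a_0=a',\dots,a_n=a$ of vectors of that norm, with $n:=\lceil4/\eps\rceil$ and $\|a_{j+1}-a_j\|\le\eps\|a\|$. By \eqref{diamond} with $s=1/2$,
\[
\Delta_w(2^{-j-1}a_{j+1})\le\frac2\delta\,\Delta_w(2^{-j}a_j).
\]
We iterate this, and then use \eqref{diamond} once more with $c=0$. With $\theta:=2^{-n}$ and $\Lambda_0:=(2/\delta)^{n+1}$, we obtain, for every $w$,
\begin{equation}\label{weakqs}
\Delta_w(a)\le\Lambda_0\,\Delta_w(a')\qquad\text{whenever }\|a\|\le\theta\|a'\| .
\end{equation}

Let $\Omega(s):=\sup_{\|a\|\le s}\Delta_w(a)$. If $0<s<\|a\|\le(1+\theta)s$, put $a_1:=sa/\|a\|$. Then \eqref{weakqs} at the point $w+a_1$ gives
\[
\Delta_{w+a_1}(a-a_1)\le\Lambda_0\,\Delta_{w+a_1}(-a_1)=\Lambda_0\,\Delta_w(a_1).
\]
Hence $\Omega((1+\theta)s)\le(1+\Lambda_0)\Omega(s)$. Starting from $\Omega(\theta\|a'\|)\le\Lambda_0\Delta_w(a')$, we find $\Lambda_1$, depending only on $\delta$, such that $\Omega(4\|a'\|)\le\Lambda_1\Delta_w(a')$ for all $a'$.

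Now let $D$ be the Bregman function at $(w,\phi)$, and choose the selection with $g(w)=\phi$. The subgradient inequality and $\delta$-monotonicity give
\[
D(a)\le\|a\|\,\Delta_w(a),\qquad D(a')\ge\ip{g(w+a'/2)-g(w)}{a'/2}\ge\frac\delta2\|a'\|\,\Delta_w(a'/2).
\]
If $\|a\|\le2\|a'\|$, then $\Delta_w(a)\le\Lambda_1\Delta_w(a'/2)$. So \eqref{G1} holds with $\Lambda=4\Lambda_1/\delta$.

\medskip
\emph{Consequences of \eqref{G1}.} Let $D$ be the Bregman function at $(w,\phi)$, let $\phi'\in\partial f(w+a)$, and put $\psi:=\phi'-\phi\in\partial D(a)$. Then $D(a)\le\ip\psi a$, and
\[
\|\psi\|\,\|a\|\le\sup_{\|c\|\le\|a\|}D(a+c)\le\Lambda D(a)\le\Lambda\ip\psi a .
\]
So $\partial f$ is $(1/\Lambda)$-monotone.

The Bregman function at $(w+a,\phi')$ is $D'(c)=D(a+c)-D(a)-\ip\psi c$. It satisfies $D'(-2a)\ge D(a)$ and $D'(a)\le D(2a)-2D(a)$. Since $D'(-2a)\le\Lambda D'(a)$, we obtain \eqref{G2}.

By \eqref{G2} and the boundedness of $D$ on the unit ball, $D(a)=o(\|a\|)$ as $a\to0$. Thus $f$ is Fr\'echet differentiable. If $D$ vanished at a nonzero point, repeated use of \eqref{G1} would give $D\equiv0$, contrary to \eqref{F}. Thus $f$ is strictly convex.\qed

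\section{Round sections force a Hilbert structure}

We prove the last assertion of Proposition~\ref{round}. It is a short consequence of three known results.
\begin{enumerate}
\item[(i)] A nonconstant $\delta$-monotone map of the Euclidean space $\R^n$ into itself, with $n\ge2$, is quasiconformal~\cite{Kov}; see~\cite{KM} for gradients.
\item[(ii)] A quasiconformal map of $\R^n$, with $n\ge2$, is differentiable with invertible derivative almost everywhere~\cite{Vai}.
\item[(iii)] If the finite dimensional subspaces of a Banach space are at uniformly bounded Banach--Mazur distance from Euclidean spaces, then the space is isomorphic to a Hilbert space~\cite{Joichi}.
\end{enumerate}

Assume \eqref{G1}, and let $V\subset\calW$ be a subspace with $2\le\dim V<\infty$. The restriction $f|_V$ is differentiable, strictly convex, and satisfies \eqref{G1}. By the previous appendix, its gradient is $\delta'$-monotone for any given Euclidean structure on $V$, with some $\delta'>0$ that may depend on this structure.

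By (i) and (ii), this gradient has an invertible derivative $P$ at some point $w\in V$. Differentiating the monotonicity inequality shows that the quadratic form $Q(a):=\frac12\ip{Pa}a$ is positive definite. The Bregman function at $w$ satisfies $D(ta)/t^2\to Q(a)$ as $t\to0$, for every $a\in V$. So \eqref{G1} gives
\[
Q(a)\le\Lambda Q(a')\qquad\text{for all }a,a'\in V\text{ with }\|a\|=\|a'\|,
\]
where $\|\cdot\|$ is the original norm of $\calW$. Hence $V$ is at Banach--Mazur distance at most $\sqrt\Lambda$ from the Euclidean space $(V,\sqrt Q)$. This bound does not depend on $V$, and (iii) completes the proof.\qed

\end{document}
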